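\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\COVER}{\textnormal{COVER-MTL}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\hdf}{\widehat{\mathrm{df}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proofof}[1]{\begin{proof}[\normalfont\bfseries Proof of #1]}{\end{proof}}

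\title{Sharp End-to-End Variance Reduction for Multi-Task Learning\\
with Covariate-Overlap Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate-overlap regularized multi-task learning (\COVER), introduced by Sui, Xu, Bai and Qu, learns a shared representation and pools task coefficients along the directions that the tasks jointly support. Its existing end-to-end bounds require uniformly nonsingular second moments, decay no faster than $n^{-1/2}$ with $n$ noisy observations per task, and are smallest when the penalty is switched off. We prove a fast-rate oracle inequality for the same estimator in which the penalty reduces variance. With $T$ tasks and a $d$-dimensional representation, the usual coefficient cost $d/n$ is replaced by $\df_\lambda/(Tn)$, where $\df_\lambda$ is the effective dimension left by the penalty at the learned representation. The networks are paid for at the pooled sample size, and no eigenvalue bound is needed. A matching lower bound shows, for every overlap geometry, that \COVER{} can incur this cost, although its fixed-representation variance may be far smaller. A truncated version of the estimator attains the minimax risk over balls of the penalty, up to the additive cost of learning the networks, under explicit sample-size conditions.
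\end{abstract}

\section{Introduction}\label{sec:intro}

Multi-task learning can save data in two ways. Tasks can share a representation, so that its cost is spread over all observations, and they can pool the coefficients placed on top of it. \citet{sui2025} combined the two in \COVER. Their model is $f_t(x)=g(x)+z(x)^\top\beta_t$, and their penalty weights each difference $\beta_t-\beta_s$ by the overlap between the second moments of $z$ in tasks $t$ and $s$. When $g$ and $z$ are given, they showed exactly how much variance the penalty removes. We ask how much of this reduction survives when $g$, $z$, and therefore the penalty itself are learned from the same data.

The end-to-end oracle inequalities of \citet[Theorems 2 and 3]{sui2025} leave this open. Their right-hand sides increase with the regularization parameter $\lambda$, and with noisy responses they decay no faster than $n^{-1/2}$ in the per-task sample size $n$. They also require every candidate representation to have nonsingular second moments in every task, estimable uniformly from that task alone. This excludes the partially shared supports for which the penalty was designed.

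Related theory falls into two groups. The first learns a representation but does not pool the coefficients \citep{tripuraneni2020,du2021,watkins2023}. The closest fast rate is that of \citet{zhang2024}, who allow task-specific covariate distributions and dependent data. For well-specified, unpenalized least squares they obtain the order $d/n+\text{complexity}/(Tn)$. The first term does not decrease with the number of tasks $T$, however similar the tasks are.

The second group pools coefficients over given features, using quadratic or graph penalties \citep{solnon2012,yousefi2018,wang2018} or fusion penalties \citep{duan2023,li2026}. In particular, \citet{kim2026} removed eigenvalue lower bounds in multi-task linear regression by shrinking toward one center in prediction norm, with gains under a balancedness condition. In these analyses the features are not fitted to the responses. For a single task, \citet{kharel2026} bound the generalization error of ridge-regularized nonlinear least squares by an effective dimension of the trained features. The additional difficulty here is that the penalty is a random and discontinuous function of the learned representation.

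Our main result, Theorem~\ref{thm:main}, concerns the estimator of \citet{sui2025} without modification. It has the form
\[
\text{excess risk}\le(1+\eta)\times\text{regularized oracle}
+\frac C\eta\cdot\frac{\sigma^2\,\hdf_\lambda(\wh z)+B^2V}{Tn}.
\]
Here $\sigma^2$ is the noise variance, $B$ bounds the residuals, and $V$ is an entropy of the network classes. The effective dimension $\hdf_\lambda(\wh z)\le(T-1)d$ can be computed from the fit, and for each representation it decreases with $\lambda$. The bound holds under a leverage condition that permits singular second moments and is implied by the earlier assumptions. Without any condition on the covariate distributions or on $n$, it holds in expectation with one more term, $B^2\log(2d)/n$. Theorem~\ref{thm:sharp} shows that neither this term nor the effective dimension can be reduced for \COVER. Theorem~\ref{thm:minimax} identifies what the best estimator can achieve.

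Several ingredients come from earlier work. The overlap matrix is twice the parallel sum of \citet{anderson1969}. Absorbing the noise into a negative quadratic term is the offset method of \citet{liang2015}. Leverage conditions and effective dimensions are standard for ridge regression \citep{hsu2014}. Matrix families that are rational in their parameters were controlled algebraically by \citet{law2021} and \citet{bartlett2022}, and truncated shrinkage on ellipsoids goes back to \citet{pinsker1980}. Our analysis combines these with two observations. The empirical penalty needs an upper bound at one comparator only. Moreover, a learned representation can distort the second moments of only a limited number of tasks, and this number does not grow with $T$ except through $V$.

Section~\ref{sec:method} recalls the estimator and defines its overlap spectrum. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} describes their limits. Appendix~\ref{app:supp} develops supplementary theory, and Appendix~\ref{app:proofs} contains the proofs of the main results.

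\section{The \COVER{} Method}\label{sec:method}

This section fixes notation. The model, penalty, and estimator are those of \citet{sui2025}.

\subsection{Preliminaries}

There are $T\ge2$ independent samples. Sample $t\in[T]=\{1,\ldots,T\}$ consists of $n$ independent pairs $(X_{ti},Y_{ti})$ with law $\mathbb P_t$ and covariate marginal $\mathbb P_t^X$. Put $N=Tn$ and $f_t^*(x)=\E_t(Y\mid X=x)$. We write $\|v\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $A^\dagger$ for the Moore--Penrose inverse. The letter $C$ denotes a sufficiently large universal constant whose value may change.

Let $\cU=\{\beta=(\beta_1,\ldots,\beta_T)\in\R^{Td}:\sum_t\beta_t=0\}$ be the centered subspace. Given a class $\cG$ of real functions and a class $\cZ$ of $\R^d$-valued functions, set
\[
\cH=\bigl\{h=(g,z,\beta):g\in\cG,\ z\in\cZ,\ \beta\in\cU,\ \max_t\|\beta_t\|\le B_\beta\bigr\},
\qquad f_{h,t}=g+z^\top\beta_t .
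\]
The empirical risk and the excess risk are
\[
\wh{\mathcal R}(h)=\frac1{2N}\sum_{t,i}\{Y_{ti}-f_{h,t}(X_{ti})\}^2,
\qquad
\cE(h)=\frac1{2T}\sum_t\E_t\{f_{h,t}(X)-f_t^*(X)\}^2 .
\]

\subsection{Covariate-Overlap Penalty and Estimator}

For a representation $z$, let $\Sigma_t=\Sigma_t(z)=\E_t\{z(X)z(X)^\top\}$ and $\Omega_{ts}=2\Sigma_t(\Sigma_t+\Sigma_s)^\dagger\Sigma_s$. By \citet[Proposition 1]{sui2025}, $\Omega_{ts}$ is symmetric and
\begin{equation}\label{eq:pool}
\tfrac12\|\beta_t-\beta_s\|_{\Omega_{ts}}^2
=\min_{a\in\R^d}\bigl\{\|\beta_t-a\|_{\Sigma_t}^2+\|\beta_s-a\|_{\Sigma_s}^2\bigr\}.
\end{equation}
It follows that $\Omega_{ts}$ is monotone and positively homogeneous in $(\Sigma_t,\Sigma_s)$, equals $\Sigma$ when both arguments equal $\Sigma$, and satisfies $0\preceq\Omega_{ts}\preceq2\Sigma_t$. Define symmetric matrices $D$ and $L$ on $\R^{Td}$, and the penalty, by
\[
\beta^\top D\beta=\sum_t\|\beta_t\|_{\Sigma_t}^2,\qquad
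\beta^\top L\beta=\sum_{t<s}\|\beta_t-\beta_s\|_{\Omega_{ts}}^2,\qquad
\cP_\lambda(h)=\frac{\kappa}{2T}\,\beta^\top L\beta,\qquad \kappa=\frac{2\lambda}{T-1}.
\]
A hat means that $\Sigma_t$ is replaced by $\wh\Sigma_t=n^{-1}\sum_iz(X_{ti})z(X_{ti})^\top$. For a nonrandom $\lambda\ge0$, the estimator and the regularized oracle value are
\[
\wh h=(\wh g,\wh z,\wh\beta)\in\arg\min_{h\in\cH}\{\wh{\mathcal R}(h)+\wh\cP_\lambda(h)\},
\qquad
\cA_\lambda=\inf_{h\in\cH}\{\cE(h)+\cP_\lambda(h)\}.
\]
We assume that empirical minimizers exist and that the suprema and selections below are measurable.

\subsection{Overlap Spectrum and Effective Dimension}

Two positive semidefinite forms can be diagonalized simultaneously. Hence $\cU$ has a basis $(v_j)$ that is orthogonal for both $D$ and $L$, with $v_j^\top Dv_j=1$ for $j\le\nu$ and $Dv_j=0$ for $j>\nu$, where $\nu$ is the rank of $D$ on $\cU$. Order it so that $\mu_j=v_j^\top Lv_j$ is nondecreasing for $j\le\nu$, and put $\mu_j=\infty$ for all $j>\nu$. Equivalently,
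\begin{equation}\label{eq:minmax}
\mu_j=\inf_{\mathcal V\subseteq\cU,\ \dim\mathcal V=j}\ \sup_{0\ne v\in\mathcal V}\frac{v^\top Lv}{v^\top Dv},
\end{equation}
where a ratio with zero denominator is $\infty$. The effective dimension and the number of weakly pooled directions are
\[
\df_\lambda(z)=\sum_{j\le\nu}\frac1{1+\kappa\mu_j},
\qquad
k_\lambda(z)=\#\{j\le\nu:\kappa\mu_j<1\}\le2\,\df_\lambda(z).
\]
Both are nonincreasing in $\lambda$ and unchanged by invertible linear maps of $z$. Their empirical versions are $\hdf_\lambda$ and $\wh k_\lambda$.

Let $Z$ be the $N\times Td$ block-diagonal matrix whose $t$th block has rows $z(X_{ti})^\top$, so that $Z^\top Z=n\wh D$. Let the columns of $U$ be an orthonormal basis of $\cU$. The smoothing matrix of $z$ is
\[
S(z)=n^{-1}ZU\wh M^\dagger U^\top Z^\top,\qquad \wh M=U^\top(\wh D+\kappa\wh L)U .
\]
The range of $U^\top Z^\top$ lies in that of $\wh M$, so
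\begin{equation}\label{eq:smoother}
a^\top S(z)a=\max_{\beta\in\cU}\{2a^\top Z\beta-n\beta^\top(\wh D+\kappa\wh L)\beta\},\qquad a\in\R^N.
\end{equation}
Evaluating the maximum in the basis $(\wh v_j)$ shows that the nonzero eigenvalues of $S(z)$ are $(1+\kappa\wh\mu_j)^{-1}$, $j\le\wh\nu$. Thus $0\preceq S(z)\preceq I$ and $\tr S(z)=\hdf_\lambda(z)$.

\section{Theoretical Properties}\label{sec:theory}

We first remove the overlap-estimation term from the global oracle inequality. We then prove the fast-rate inequality, show that its terms are necessary, and compare it with the minimax risk. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Function Classes and Design Conditions}

\begin{assumption}[Bounded classes]\label{ass:bounded}
In every task $|Y|\le B_Y$. Every $g\in\cG$ and $z\in\cZ$ satisfy $\sup_x|g(x)|\le B_g$ and $\sup_x\|z(x)\|\le B_z$.
\end{assumption}

Set $B=B_Y+B_g+B_zB_\beta$, and let $\sigma^2\le B_Y^2$ bound $\operatorname{Var}_t(Y\mid X)$ almost surely in every task. Some of our results also use the following condition.

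\begin{assumption}[Bounded leverage]\label{ass:leverage}
There are $K\ge1$ and sets $\mathcal X_t$ with $\mathbb P_t^X(\mathcal X_t)=1$ such that $z(x)z(x)^\top\preceq K\Sigma_t(z)$ for all $t\in[T]$, $x\in\mathcal X_t$, and $z\in\cZ$.
\end{assumption}

Assumption~\ref{ass:leverage} does not depend on the coordinates of $z$. It allows the $\Sigma_t$ to be singular, with different ranges and arbitrary condition numbers.

For comparison, let $\mathscr R_N=\E\sup_{h\in\cH}|N^{-1}\sum_{t,i}\omega_{ti}f_{h,t}(X_{ti})|$, where the $\omega_{ti}$ are independent random signs. Theorem~2 of \citet{sui2025} gives, with probability at least $1-2\delta$,
\begin{equation}\label{eq:old}
\cE(\wh h)\le\cA_\lambda+8B\mathscr R_N+B^2\sqrt{\frac{\log(1/\delta)}{2N}}
+28\lambda B_\beta^2\Bigl(\frac{M_z}{m_z}\Bigr)^2r_{\Sigma,n}(\delta).
\end{equation}
Here $r_{\Sigma,n}(\delta)$ is $dB_z^2\sqrt{2\log(Td^2/\delta)/n}$ plus a single-task Rademacher complexity term for $\cZ$. Besides Assumption~\ref{ass:bounded}, this bound and its localized refinement require
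\begin{equation}\label{eq:oldcond}
0\prec m_zI\preceq\Sigma_t(z)\preceq M_zI\quad\text{for all }t,z,
\qquad r_{\Sigma,n}(\delta)\le m_z/2 .
\end{equation}
Condition \eqref{eq:oldcond} implies Assumption~\ref{ass:leverage} with $K=B_z^2/m_z$, and it forces $n\ge8d^2K^2\log(Td^2/\delta)$.

\subsection{Global Oracle Inequality}

\begin{proposition}[Oracle inequality without overlap estimation]\label{prop:global}
Under Assumption~\ref{ass:bounded}, $\E\wh\cP_\lambda(h)\le\cP_\lambda(h)$ for each $h\in\cH$, and $\E\,\cE(\wh h)\le\cA_\lambda+8B\mathscr R_N$. Suppose also that Assumption~\ref{ass:leverage} holds, and put $c_\delta=\{1+\sqrt{K\log(1/\delta)/n}\}^2$. Then each fixed $h$ satisfies $\wh\cP_\lambda(h)\le c_\delta\cP_\lambda(h)$ with probability at least $1-\delta$, and with probability at least $1-2\delta$,
\[
\cE(\wh h)\le\inf_{h\in\cH}\{\cE(h)+c_\delta\cP_\lambda(h)\}+8B\mathscr R_N+B^2\sqrt{\frac{\log(1/\delta)}{2N}} .
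\]
\end{proposition}

Proposition~\ref{prop:global} holds for every $n$ and implies \eqref{eq:old}. Indeed, under \eqref{eq:oldcond} we have $\cP_\lambda\le2\lambda B_\beta^2M_z$ and $c_\delta-1\le3K\sqrt{\log(1/\delta)/n}$, so that $(c_\delta-1)\cP_\lambda\le6\lambda B_\beta^2(M_z/m_z)r_{\Sigma,n}(\delta)$. The bound is still slow and still increases with $\lambda$. The next subsection addresses both points.

\subsection{End-to-End Variance Reduction}

\subsubsection{Span Entropy}

Nearby representations can have very different penalties. If $\Sigma_t=e_1e_1^\top$ and $\Sigma_s=(e_1+ae_2)(e_1+ae_2)^\top$, then $\Omega_{ts}$ equals $e_1e_1^\top$ at $a=0$ and vanishes for $a\ne0$. We therefore cover the subspaces spanned by a representation as well as its values.

Consider an array of $2n$ covariate values per task. Compute $S(z)$ from the first $n$ values of each task. Let $\Pi_t(z)$ be the orthogonal projector onto the column space of the $2n\times d$ matrix of values of $z$ in task $t$. Define the distance between $(g,z)$ and $(g',z')$ as the largest of
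\[
\max_x\frac{|g(x)-g'(x)|+B_\beta\|z(x)-z'(x)\|}{B},\qquad
\|S(z)-S(z')\|_{\mathrm F},\qquad
\max_t\|\Pi_t(z)-\Pi_t(z')\|_{\mathrm F},
\]
where $x$ runs over the array and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Let $\mathcal N(\alpha)$ be the least number such that, for every array, $\cG\times\cZ$ can be partitioned into at most that many cells of diameter at most $\alpha$. The span entropy is
\[
V=1+\inf_{0<\alpha\le1/12}\{\log\mathcal N(\alpha)+N\alpha\},
\qquad V_\delta=V+\log(1/\delta).
\]
It is finite under Assumption~\ref{ass:bounded}, and $V\le1+\log(|\cG||\cZ|)$ for finite classes.

\begin{proposition}[Span entropy of neural networks]\label{prop:entropy}
Suppose Assumption~\ref{ass:bounded} holds and every pair $(g,z)$ is the output of a ReLU network with one fixed architecture of depth $L_0$, having at most $W$ parameters and at most $W$ units. Then $V\le CWL_0\log(NW)$ for every $\lambda\ge0$.
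\end{proposition}

This is the usual parameter-counting order for such networks \citep{bartlett2019}. It involves neither weight norms nor eigenvalues.

\subsubsection{Fast Oracle Inequality}

Under Assumption~\ref{ass:leverage}, define
\begin{equation}\label{eq:b}
b=\lfloor1152KV_\delta/n\rfloor,\qquad \bar\lambda=\min\{\lambda,T/b\},
\end{equation}
with $\bar\lambda=\lambda$ when $b=0$. The integer $b$ will bound the number of tasks whose second moments a learned representation can distort.

\begin{theorem}[End-to-end variance reduction]\label{thm:main}
Suppose Assumption~\ref{ass:bounded} holds. Let $\lambda\ge0$, $0<\eta\le1$, and $0<\delta<1$.

\smallskip\noindent\textup{(i)} For all covariate distributions and every $n\ge1$,
\begin{equation}\label{eq:free}
\E\,\cE(\wh h)\le(1+\eta)\cA_\lambda
+\frac C\eta\left\{\frac{\sigma^2\,\E\,\hdf_\lambda(\wh z)+B^2V}{Tn}+\frac{B^2\log(2d)}n\right\}.
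\end{equation}

\noindent\textup{(ii)} If Assumption~\ref{ass:leverage} holds and $n\ge C\eta^{-2}K\log(Nd/\delta)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cE(\wh h)\le
\underbrace{(1+\eta)\cA_\lambda}_{\text{regularized oracle}}
+\underbrace{\frac{C\sigma^2\,\hdf_\lambda(\wh z)}{\eta\,Tn}}_{\text{variance after pooling}}
+\underbrace{\frac{CB^2V_\delta}{\eta\,Tn}}_{\text{learning $g$ and $z$}},
\end{equation}
and, on the same event,
\begin{equation}\label{eq:dfpop}
\hdf_\lambda(z)\le16\,\df_{\bar\lambda}(z)+bd\qquad\text{for every }z\in\cZ.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} improves the earlier inequalities in three respects. First, the remainder has a fast order at every noise level and under misspecification. The localized bound of \citet[Theorem 3]{sui2025} is fast only when the raw risk, noise included, is nearly zero, and it retains a term of order $\lambda n^{-1/2}$. Second, the coefficient cost is $\sigma^2\hdf_\lambda(\wh z)/N$, which never exceeds $\sigma^2d/n$ and is reduced by pooling. Third, the conditions are weaker. For $\eta=1$, the sample-size requirement in (ii) amounts to $n\ge CK\log(KTd/\delta)$, which follows from \eqref{eq:oldcond} up to the numerical constant. It does not involve the complexity of $\cZ$, so the network may have far more parameters than any one task has observations.

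Inequality \eqref{eq:dfpop} expresses the variance through the population overlap matrices. When $n\ge Kd$, we have $bd\le CV_\delta$, and this correction is absorbed by the last term of \eqref{eq:main}. The next result makes the gain explicit under a condition on the covariate distributions alone.

\begin{corollary}[Unknown covariate groups]\label{cor:groups}
Suppose the tasks form $m$ groups of equal size, and $\mathbb P_t^X\le\rho\,\mathbb P_s^X$ whenever $t$ and $s$ are in the same group. If the conditions of Theorem~\ref{thm:main}\textup{(ii)} hold with $\eta=1$ and $n\ge m\rho Kd$, then with probability at least $1-\delta$,
\[
\cE(\wh h)\le2\cA_\lambda+C\left\{\frac{\sigma^2d}{n}\cdot\frac1{1+\lambda/(m\rho)}+\frac{\sigma^2md+B^2V_\delta}{Tn}\right\}.
\]
\end{corollary}

Nothing is assumed across groups, and the estimator does not know them. Suppose, for example, that $f^*=f_h$ with $\cP_1(h)=0$. Tasks may then differ greatly, but only along directions that they do not share. For $\lambda\ge\rho T$ the excess risk is at most $C(\sigma^2md+B^2V_\delta)/(Tn)$. The $d/n$ term of unpenalized representation learning has disappeared, whereas the last term of \eqref{eq:old} grows with $T$ at this value of $\lambda$.

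\subsection{Sharpness of the Remainder}

For fixed $g$ and $z$, the in-sample variance of \COVER{} is $\sigma^2N^{-1}\sum_j(1+\kappa\wh\mu_j)^{-2}$ \citep[Theorem 1]{sui2025}. In Theorem~\ref{thm:main} the same factors appear without the square. The next result shows that this difference is real, and that the last term of \eqref{eq:free} is also needed.

\begin{theorem}[Lower bounds for \COVER]\label{thm:sharp}
Let $\lambda\ge0$.

\smallskip\noindent\textup{(i)} Fix $T$, $d$, and any positive semidefinite $\Sigma_1,\ldots,\Sigma_T$ of trace at most one, with effective dimension $\df_\lambda>0$. For all large $n$ there is a problem with $\cG=\{0\}$, $\cZ=\{z^0,z^1\}$, and $\Sigma_t(z^1)=\Sigma_t$, satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:leverage} with $B=4$, $\sigma=1$, and $K=d$, such that $\cA_\lambda=0$ and
\[
\liminf_{n\to\infty}\Pr\Bigl\{\wh z=z^1\text{ and }\cE(\wh h)\ge\frac{\df_\lambda}{8N}\Bigr\}\ge1-\frac{40}{\df_\lambda}.
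\]

\noindent\textup{(ii)} Let $T$ be even, $d\ge2$, and $n\ge d\log d$. There is a problem with $B=3$, $\sigma=0$, $V=1$, $\cA_\lambda=0$, and $K=8n/\log d$ in which some choice of the minimizer satisfies $\E\,\cE(\wh h)\ge(\log d)/(32n)$.
\end{theorem}

The trace condition is only a normalization, since a common rescaling leaves $\df_\lambda$ unchanged. Thus, at fixed $\eta$ and $\delta$, \eqref{eq:main} is attained up to a universal constant for every overlap geometry whose effective dimension exceeds a constant. With equal second moments, every $\mu_j$ equals $T$, and the sum of squared factors is smaller than $\df_\lambda$ by a factor of at least $1+2\lambda$. The fixed-representation variance therefore cannot serve as an end-to-end remainder. The reason is that a representation lowers the training criterion by about $\sigma^2\df_\lambda/(2N)$ merely by fitting noise, and can displace a correct competitor on that basis.

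Part (ii) reflects a different effect. The penalty ignores directions that a task has not observed, so it cannot control the error in those directions, however large $\lambda$ and $T$ are.

\subsection{Minimax Risk}

A change of estimator replaces $\df_\lambda$ by the count $k_\lambda$. Identify functions with their vectors of values on the sample, and let $y\in\R^N$ hold the responses. Put $\wt S(z)=\{2S(z)-I\}_+$, where the positive part acts on eigenvalues. The truncated estimator $\wt h$ is defined by
\begin{gather*}
(g^\circ,z^\circ)\in\arg\min_{\cG\times\cZ}(y-g)^\top\{I-\wt S(z)\}(y-g),\\
y^\circ=g^\circ+\wt S(z^\circ)(y-g^\circ),\qquad
\wt h\in\arg\min_{h\in\cH}\|f_h-y^\circ\|.
\end{gather*}
With $S$ in place of $\wt S$, the vector $y^\circ$ would be the \COVER{} fit without the norm constraint.

Fix the classes and the covariate distributions. For $\tau>0$, let $\mathfrak M(\tau)$ be the minimax expected excess risk over all conditional laws with $|Y|\le B_Y$ and $f^*=f_h$ for some $h\in\cH$ with $\cP_1(h)\le\tau^2$. Set
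\[
k_\lambda^*=\max_{z\in\cZ}k_\lambda(z),\qquad
\lambda^*=\inf\{\lambda>0:k_\lambda^*\le N\lambda\tau^2\}.
\]

\begin{theorem}[Minimax risk over overlap balls]\label{thm:minimax}
Suppose the conditions of Theorem~\ref{thm:main}\textup{(ii)} hold with $\eta=1$.

\smallskip\noindent\textup{(i)} With probability at least $1-\delta$,
\[
\cE(\wt h)\le C\left\{\cA_\lambda+\frac{\sigma^2(k^*_{\bar\lambda/24}+bd)+B^2V_\delta}N\right\}.
\]

\noindent\textup{(ii)} Suppose further that $B_Y=1$, $0\in\cG$, $\Sigma_t(z)\succeq m_zI$ for all $t$ and $z$, and $nm_z\ge(d+\log4T)\max\{B_\beta^{-2},4B_z^2\}$. Then $\mathfrak M(\tau)\ge\lambda^*\tau^2/256$. If also $\delta=1/N$, $n\ge Kd$, and $48b\lambda^*\le T$, then
\[
\frac{\lambda^*\tau^2}{256}\le\mathfrak M(\tau)\le C\left\{\lambda^*\tau^2+\frac{B^2(V+\log N)}N\right\},
\]
and $\wt h$ with $\lambda=48\lambda^*$ attains the upper bound.
\end{theorem}

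The overlap spectrum thus determines the minimax risk whenever the cost of learning the networks is not the dominant term. No regularity of the spectrum is required. The eigenvalue bound in (ii) serves only to keep the alternatives inside $\cH$, and it does not enter the rate.

\section{Discussion}\label{sec:discussion}

The covariate-overlap penalty reduces variance even when the representation that defines it is learned from the same observations. Learning the representation has two costs: a network term at the pooled sample size, and the loss of the square in the fixed-representation shrinkage factors. Uniformly accurate estimation of the overlap matrices is not needed.

The results have several limits. Like \eqref{eq:old}, they concern global minimizers, bounded responses, and equal sample sizes, and we have not optimized constants or run experiments. The network term scales with $B^2$ rather than $\sigma^2$. Our bound on $V$ counts parameters, so for very wide networks with small norms Proposition~\ref{prop:global} or a norm-based localized bound may be smaller than Theorem~\ref{thm:main}. Finally, we have not shown that the network term in Theorem~\ref{thm:minimax} or the cap $T/b$ in \eqref{eq:b} is necessary.

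\appendix

\bigskip
\noindent\emph{Guide to the appendices.}
Appendix~\ref{app:supp} lists the cited tools and proves three uniform estimates. Appendix~\ref{app:proofs} derives the results of Section~\ref{sec:theory} from them.

\section{Supplementary Theory for Section~\ref{sec:theory}}\label{app:supp}

\subsection{Standard Tools}

In (F1) and (F2), the variables $\xi_i$ are independent, and each conclusion holds with probability at least $1-e^{-x}$. These two facts follow from \citet[Theorem 2.10, Lemma 2.2, and Theorem 6.10]{blm2013}.

\begin{itemize}
\item[(F1)] If $0\le\xi_i\le M$ and $m=\sum_i\E\xi_i$, then $\sum_i\xi_i\le(\sqrt m+\sqrt{Mx})^2$.

\item[(F2)] Suppose each $\xi_i$ lies in an interval of length $2M$. If $\E\xi=0$, then $2a^\top\xi\le\eta\|a\|^2+2M^2x/\eta$ for fixed $a$ and $\eta>0$. If $F$ is convex and $\Lambda$-Lipschitz, then $F(\xi)\le\E F(\xi)+2M\Lambda\sqrt{2x}$.

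\item[(F3)] For symmetric $q\times q$ matrices $A_i$ with $\sum_iA_i^2\preceq vI$ and independent random signs $\omega_i$,
\[
\E\tr\exp\Bigl\{\sum_i(\omega_iA_i-A_i^2/2)\Bigr\}\le q,\qquad
\Pr\Bigl\{\Bigl\|\sum_i\omega_iA_i\Bigr\|_\op\ge s\Bigr\}\le2qe^{-s^2/(2v)}.
\]
The first bound is obtained by iterating Corollary 3.3 of \citet{tropp2012} with Lemma 4.3 there. The second is Theorem 4.1 there.

\item[(F4)] Under Assumption~\ref{ass:leverage}, a fixed $z$ satisfies $\frac12\Sigma_t\preceq\wh\Sigma_t\preceq2\Sigma_t$ for all $t$ with probability at least $1-2Tde^{-n/(8K)}$. This is the matrix Chernoff bound \citep[Theorem 1.1]{tropp2012}, applied after whitening on the range of $\Sigma_t$.

\item[(F5)] If $p_1,\ldots,p_m$ are polynomials of degree at most $q\ge1$ in $k$ variables, then the vector $(\mathbf 1\{p_i>0\})_{i\le m}$ takes at most $(4emq)^k$ values. This form of Warren's bound follows from \citet[Lemma 17]{bartlett2019} when $m\ge k$, and is trivial otherwise.
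\end{itemize}

\subsection{Uniform Control of the Noise, Risk, and Spectrum}

Write $\varepsilon=y-f^*$ and $u_h=f_h-f^*$, both in $\R^N$. Assumption~\ref{ass:bounded} is in force throughout, with $0<\eta\le1/2$ and $0<\delta<1$.

\begin{lemma}[Noise bounds]\label{lem:noise}
Let $A(z)$ denote either $S(z)$ or $\wt S(z)$. With probability at least $1-\delta$, every $(g,z)\in\cG\times\cZ$ satisfies, with $A=A(z)$ and $r=g-f^*$,
\[
\varepsilon^\top A\varepsilon\le2\sigma^2\tr A+CB^2V_\delta,\qquad
2|\varepsilon^\top(I-A)r|\le\eta\,r^\top(I-A)r+CB^2V_\delta/\eta .
\]
\end{lemma}

\begin{lemma}[From sample error to excess risk]\label{lem:transfer}
With probability at least $1-\delta$, every $h\in\cH$ satisfies
\begin{equation}\label{eq:transfer}
(1-\eta)^2\,2N\cE(h)\le(1+\eta)\|u_h\|^2+CB^2(V_\delta+\chi)/\eta,
\end{equation}
where $\chi=T\log(2d)$. If Assumption~\ref{ass:leverage} holds and $n\ge C\eta^{-2}K\log(Nd)$, the same is true with $\chi=0$.
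\end{lemma}

Covering the coefficients directly would put a term of order $Td$ in \eqref{eq:transfer} and cancel the gain from pooling. The purpose of Lemma~\ref{lem:transfer} is to avoid that term.

\begin{lemma}[Comparison of overlap spectra]\label{lem:spectrum}
If Assumption~\ref{ass:leverage} holds and $n\ge576K\log(2Td)$, then with probability at least $1-\delta/2$,
\[
\mu_j(z)\le16\,\wh\mu_{j+bd}(z)+2b\qquad\text{for all }z\in\cZ\text{ and }j\ge1.
\]
On this event, $\hdf_\lambda(z)\le16\,\df_{\bar\lambda}(z)+bd$ and $\wh k_\lambda(z)\le k_{\bar\lambda/24}(z)+bd$ for all $z$.
\end{lemma}

\subsection{Proofs of the Supplementary Results}

Fix $\alpha\le1/12$ with $\log\mathcal N(\alpha)+N\alpha\le V$. For any array, $\cG\times\cZ$ then splits into at most $e^V$ cells of diameter at most $\alpha$.

\begin{proofof}{Lemma~\ref{lem:noise}}
Condition on the covariates. The coordinates of $\varepsilon$ are independent and centered, have variance at most $\sigma^2$, and lie in intervals of length $2B$. Fix $(g,z)$. Since $0\preceq A\preceq I$, the map $\varepsilon\mapsto\|A^{1/2}\varepsilon\|$ is convex and $1$-Lipschitz, with mean at most $\sigma\sqrt{\tr A}$. Also $\|(I-A)r\|^2\le r^\top(I-A)r$. By (F2), with probability at least $1-3e^{-x}$,
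\[
\varepsilon^\top A\varepsilon\le2\sigma^2\tr A+16B^2x,\qquad
2|\varepsilon^\top(I-A)r|\le\eta\,r^\top(I-A)r+2B^2x/\eta .
\]
Form an array by listing each sample twice, and apply these bounds to one pair from each cell with $x=V+\log(3/\delta)$.

The positive part is the Frobenius projection onto a convex cone and is therefore nonexpansive. Within a cell, $A$ thus changes by at most $2\alpha$ in Frobenius norm, and $r$ changes by at most $\alpha B\sqrt N$. Since $\|\varepsilon\|\le2B\sqrt N$, $\|r\|\le B\sqrt N$, and $\sigma\le B$, each term above changes by at most $CB^2N\alpha\le CB^2V$.
\end{proofof}

\noindent\emph{A common symmetrization.}
The next two proofs use an independent copy $(X'_{ti})$ of the covariates, whose associated quantities carry a prime. Take the array formed by both samples. Let $w_h\in\R^{2N}$ collect $u_h$ and $u_h'$, and let $\Pi$ be block diagonal with blocks $\Pi_t(z)$. For signs $\omega_{ti}$, let $\Delta$ be the diagonal matrix with entry $\omega_{ti}$ at $X'_{ti}$ and $-\omega_{ti}$ at $X_{ti}$, and let $\Delta_t$ be its $t$th block. Write $\Delta^0$ for the case in which all signs are $+1$. Exchanging $X_{ti}$ with $X'_{ti}$ preserves the joint law. Hence each event below that involves $\Delta^0$ has the same probability as the corresponding event with independent random signs, and we bound the latter conditionally on the array.

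Under Assumption~\ref{ass:leverage}, call $z$ \emph{regular} if every diagonal entry of $\Pi$ is at most $2K/n$. This property is unchanged by the exchanges. It is implied by
\begin{equation}\label{eq:ghost}
\tfrac12\Sigma_t\preceq\wh\Sigma_t'\preceq2\Sigma_t\qquad\text{for all }t,
\end{equation}
because then $z(x)z(x)^\top\preceq2K(\wh\Sigma_t+\wh\Sigma'_t)$ at every point of task $t$. By (F4), a fixed $z$ satisfies \eqref{eq:ghost} with probability at least $3/4$ under either of the sample-size conditions above.

For regular $z$, write $\Pi_t=Q_tQ_t^\top$, where $Q_t$ has orthonormal columns and rows $q_{ti}^\top$ and $q_{ti}'^\top$. These rows have squared norm at most $2K/n$. We have $Q_t^\top\Delta_tQ_t=\sum_i\omega_{ti}(q'_{ti}q_{ti}'^\top-q_{ti}q_{ti}^\top)$. The inequality $(P-P')^2\preceq2P^2+2P'^2$ for symmetric matrices shows that the squares of the summands add up to at most $(4K/n)I$. By (F3),
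\begin{equation}\label{eq:block}
\Pr\nolimits_\omega\{\|\Pi_t\Delta_t\Pi_t\|_\op\ge s\}\le2d\exp\{-ns^2/(8K)\}.
\end{equation}

\begin{proofof}{Lemma~\ref{lem:transfer}}
We first show that, for a fixed array and a fixed pair $(g,z)$, with probability at least $1-e^{-x}$ over the signs,
\begin{equation}\label{eq:fixedpair}
w_h^\top\Delta w_h\le\eta\|w_h\|^2+CB^2(1+x+\chi)/\eta
\quad\text{for all }\beta\text{ with }h=(g,z,\beta)\in\cH .
\end{equation}
When $\chi=0$, we claim this only for regular $z$.

\emph{Step 1: the case $\chi=T\log(2d)$.}
Let $\phi_{ti}=(g(X_{ti})-f_t^*(X_{ti}),\,B_\beta z(X_{ti}))\in\R^{d+1}$, and define $\phi'_{ti}$ likewise. Both have norm at most $B$. Put
\[
A_{ti}=\phi'_{ti}\phi_{ti}'^\top-\phi_{ti}\phi_{ti}^\top,\qquad
G_{ti}=\phi'_{ti}\phi_{ti}'^\top+\phi_{ti}\phi_{ti}^\top,\qquad
\theta=\eta/B^2,
\]
and $H_t=\sum_i(\theta\omega_{ti}A_{ti}-\theta^2A_{ti}^2/2)$. Since $A_{ti}^2\preceq2B^2G_{ti}$, we have $\theta\sum_i(\omega_{ti}A_{ti}-\eta G_{ti})\preceq H_t$. The vector $a_t=(1,\beta_t/B_\beta)$ has squared norm at most $2$. With $\ell_t$ the positive part of the largest eigenvalue of $H_t$, we obtain
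\[
w_h^\top\Delta w_h-\eta\|w_h\|^2
=\sum_ta_t^\top\sum_i(\omega_{ti}A_{ti}-\eta G_{ti})\,a_t\le\frac2\theta\sum_t\ell_t .
\]
The $\ell_t$ are independent, and $\E e^{\ell_t}\le1+\E\tr e^{H_t}\le d+2$ by (F3). Markov's inequality gives $\sum_t\ell_t\le T\log(d+2)+x$ with probability at least $1-e^{-x}$. This proves \eqref{eq:fixedpair}.

\emph{Step 2: the case $\chi=0$.}
As $\beta$ varies, $w_h$ ranges over a compact convex set $\mathcal W\subseteq[-B,B]^{2N}$. Let $\bar w$ be its point of least norm. Each $w\in\mathcal W$ equals $\bar w+v$, where $\Pi v=v$ and $\|\bar w\|^2+\|v\|^2\le\|w\|^2$. With $0/0=0$, define
\[
F(\omega)=\sup_{w\in\mathcal W}\Bigl\{\frac{w^\top\Delta w}{\|w\|}-\frac\eta2\|w\|\Bigr\}.
\]
Here $w^\top\Delta w=\sum_{t,i}\omega_{ti}(w_{ti}'^2-w_{ti}^2)$ and $\sum_{t,i}(w_{ti}'^2-w_{ti}^2)^2\le B^2\|w\|^2$, so $F$ is convex and $B$-Lipschitz. Expanding $w=\bar w+v$ gives
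\[
F\le\frac{|\bar w^\top\Delta\bar w|}{\|\bar w\|}
+\Bigl(2\|\Pi\Delta\bar w\|-\frac\eta4\|\bar w\|\Bigr)
+B\sqrt{2N}\Bigl(\|\Pi\Delta\Pi\|_\op-\frac\eta4\Bigr)_+ .
\]
The first term has mean at most $B$. For the second,
\[
\E_\omega\|\Pi\Delta\bar w\|^2=\sum_{t,i}\|\bar w'_{ti}q'_{ti}-\bar w_{ti}q_{ti}\|^2\le(4K/n)\|\bar w\|^2,
\]
so its mean is nonpositive once $\eta^2n\ge256K$. Since $\|\Pi\Delta\Pi\|_\op\le1$, \eqref{eq:block} bounds the mean of the third term by $B\sqrt{2N}\cdot2Td\,e^{-\eta^2n/(128K)}\le B$. Thus $\E_\omega F\le2B$, and (F2) gives $F\le2B(1+\sqrt{2x})$ with probability at least $1-e^{-x}$. Now \eqref{eq:fixedpair} follows from
\[
w^\top\Delta w\le\tfrac\eta2\|w\|^2+F_+\|w\|\le\eta\|w\|^2+F_+^2/(2\eta).
\]

\emph{Step 3: uniformity.}
Choose one pair from each cell. When $\chi=0$, choose a pair with regular $z$ from each cell that contains one. For fixed $\beta$, moving within a cell changes each coordinate of $w_h$ by at most $\alpha B$. It therefore changes $w_h^\top\Delta w_h$ and $\|w_h\|^2$ by at most $4NB^2\alpha\le4B^2V$. Take a union bound with $x=V+\log(2/\delta)$ and return to $\Delta^0$, for which $w_h^\top\Delta^0w_h=\|u_h'\|^2-\|u_h\|^2$. With probability at least $1-\delta/2$,
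\begin{equation}\label{eq:twosample}
(1-\eta)\|u_h'\|^2\le(1+\eta)\|u_h\|^2+R,\qquad R=CB^2(V_\delta+\chi)/\eta,
\end{equation}
for all $h\in\cH$, or for all $h$ with regular $z$ when $\chi=0$.

\emph{Step 4: removal of the second sample.}
Put $m_h=2N\cE(h)$. Let $\mathcal B$ be the event that some $h$ satisfies
\[
(1-\eta)^2m_h>(1+\eta)\|u_h\|^2+R+B^2/\eta .
\]
On $\mathcal B$, select such an $h$ using the first sample only. Given that sample, $\|u'_h\|^2$ has mean $m_h$ and variance at most $B^2m_h$. By Chebyshev's inequality, with probability at least $3/4$,
\[
\|u'_h\|^2\ge m_h-2B\sqrt{m_h}\ge(1-\eta)m_h-B^2/\eta .
\]
When $\chi=0$, the selected $z$ also satisfies \eqref{eq:ghost}, and is then regular, with probability at least $3/4$. In both cases \eqref{eq:twosample} fails with conditional probability at least $1/2$. Hence $\Pr(\mathcal B)\le\delta$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:spectrum}}
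Say that task $t$ is \emph{distorted} for $z$ unless $\frac14\Sigma_t\preceq\wh\Sigma_t\preceq4\Sigma_t$. Let $\mathcal B$ be the event that some $z$ has more than $b$ distorted tasks. On $\mathcal B$, select such a $z$ from the first sample. With conditional probability at least $3/4$ it satisfies \eqref{eq:ghost}. It is then regular, and $\frac12\wh\Sigma'_t\preceq\wh\Sigma_t\preceq2\wh\Sigma'_t$ fails for every distorted task. This last relation is equivalent to
\[
|v^\top(\wh\Sigma'_t-\wh\Sigma_t)v|\le\tfrac13v^\top(\wh\Sigma'_t+\wh\Sigma_t)v\quad\text{for all }v,
\]
that is, to $\|\Pi_t\Delta_t^0\Pi_t\|_\op\le1/3$. So $\frac34\Pr(\mathcal B)$ is at most the probability that some regular $z$ has $\|\Pi_t\Delta_t\Pi_t\|_\op>1/3$ for $b+1$ tasks.

Condition on the array and choose regular representatives of the cells as before. Passing to a representative changes each of these norms by at most $2\alpha\le1/6$. The blocks $\Delta_t$ are independent, so \eqref{eq:block} with $s=1/6$ and a union bound give
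\[
\tfrac34\Pr(\mathcal B)\le e^V\bigl(2Td\,e^{-n/(288K)}\bigr)^{b+1}
\le\exp\Bigl\{V-\frac{(b+1)n}{576K}\Bigr\}\le e^{V-2V_\delta}\le\frac\delta e .
\]
Thus $\Pr(\mathcal B)\le\delta/2$.

Outside $\mathcal B$, fix $z$ and $j$ with $\wh\mu_{j+bd}<\infty$. The vectors in the span of $\wh v_1,\ldots,\wh v_{j+bd}$ whose blocks vanish on all distorted tasks form a subspace of dimension at least $j$. Let $\beta\ne0$ belong to it. Then $0<\beta^\top\wh D\beta\le4\beta^\top D\beta$. If neither $t$ nor $s$ is distorted, monotonicity gives $\Omega_{ts}\preceq4\wh\Omega_{ts}$. If $s$ is distorted, then $\|\beta_t-\beta_s\|_{\Omega_{ts}}^2\le2\|\beta_t\|_{\Sigma_t}^2$. Consequently,
\[
\beta^\top L\beta\le4\beta^\top\wh L\beta+2b\,\beta^\top D\beta\le(16\wh\mu_{j+bd}+2b)\,\beta^\top D\beta,
\]
and \eqref{eq:minmax} gives the first claim.

Finally, $\bar\kappa=2\bar\lambda/(T-1)$ satisfies $\bar\kappa\le\kappa$ and $b\bar\kappa\le4$. Whenever $j+bd\le\wh\nu$, we therefore have $j\le\nu$ and $\bar\kappa\mu_j\le16\kappa\wh\mu_{j+bd}+8$. It follows that $(1+\kappa\wh\mu_{j+bd})^{-1}\le16(1+\bar\kappa\mu_j)^{-1}$, and that $\kappa\wh\mu_{j+bd}<1$ implies $\bar\kappa\mu_j<24$. Sum over $j$, noting that the first $bd$ empirical eigenvalues contribute at most $bd$.
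\end{proofof}

\section{Proofs for Section~\ref{sec:theory}}\label{app:proofs}

\begin{proofof}{Proposition~\ref{prop:global}}
Fix $h$, let $a_{ts}=a_{st}$ attain the population minimum in \eqref{eq:pool}, and put
\[
\psi_t(x)=\frac\kappa N\sum_{s\ne t}\{z(x)^\top(\beta_t-a_{ts})\}^2 .
\]
The same $a_{ts}$ are admissible in the empirical version of \eqref{eq:pool}. Hence $\wh\cP_\lambda(h)\le\sum_{t,i}\psi_t(X_{ti})$, and this sum has mean $\cP_\lambda(h)$. Under Assumption~\ref{ass:leverage}, $0\le\psi_t\le K\E_t\psi_t\le K\cP_\lambda(h)/n$ almost surely. Then (F1) gives $\wh\cP_\lambda(h)\le c_\delta\cP_\lambda(h)$ with probability at least $1-\delta$.

Let $\Gamma$ be the supremum over $\cH$ of the absolute deviation of $\wh{\mathcal R}(h)-\|y\|^2/(2N)$ from its mean. The map $f\mapsto\{(Y-f)^2-Y^2\}/2$ vanishes at zero, is $B$-Lipschitz on the range of the predictors, and takes values in a fixed interval of length $B^2/2$. As in the first step of the proof of \eqref{eq:old}, symmetrization and contraction give $\E\Gamma\le4B\mathscr R_N$. McDiarmid's inequality gives $\Gamma\le\E\Gamma+\frac12B^2\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$. Optimality of $\wh h$ and $\wh\cP_\lambda(\wh h)\ge0$ yield
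\[
\cE(\wh h)\le\cE(h)+\wh\cP_\lambda(h)+2\Gamma .
\]
Both oracle inequalities follow by letting $h$ run through a minimizing sequence.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:entropy}}
Fix an array and let $\vartheta\in\R^W$ be the network parameters. Once the activation patterns of the earlier layers are fixed at the $2N$ points, the at most $2NW$ preactivations of the next layer are polynomials in $\vartheta$ of degree at most $L_0$. Apply (F5) layer by layer, as in \citet{bartlett2019}. This partitions the parameters into at most $(8eNWL_0)^{WL_0}$ regions, on each of which all values of $g$ and $z$ on the array are polynomials of degree at most $L_0$.

Fix a region, and introduce two more variables $\gamma,\gamma'>0$. For $t<s$, replace $\wh\Omega_{ts}$ by
\[
2(\wh\Sigma_t+\gamma I)(\wh\Sigma_t+\wh\Sigma_s+\gamma I)^{-1}\wh\Sigma_s .
\]
By \eqref{eq:pool}, this matrix is positive semidefinite and decreases to $\wh\Omega_{ts}$ as $\gamma\downarrow0$. Let $\wh M_\gamma$ be the resulting version of $\wh M$, and let $\bar Z_t$ be the $2n\times d$ matrix of values of $z$ in task $t$. The matrices
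\[
n^{-1}ZU(\wh M_\gamma+\gamma'I)^{-1}U^\top Z^\top,\qquad
\bar Z_t(\bar Z_t^\top\bar Z_t+\gamma'I)^{-1}\bar Z_t^\top
\]
lie between $0$ and $I$. They converge to $S(z)$ and $\Pi_t(z)$ when first $\gamma\downarrow0$ and then $\gamma'\downarrow0$.

By Cramer's rule, $\wh M_\gamma$ is a polynomial matrix divided by a product of fewer than $T^2$ positive determinants, with all degrees at most $CL_0T^2d$. A second use of Cramer's rule shows that every entry of the two displayed matrices is a ratio of polynomials in $(\vartheta,\gamma,\gamma')$ of degree at most $CL_0T^3d^2$, with positive denominator.

Together with the values of $g/B$ and $B_\beta z_j/B$, these entries form a vector of at most $CN^2d$ numbers in $[-1,1]$. Compare each number with every point of the grid of mesh $1/(24N^2d)$ in $[-1,1]$. This requires at most $CN^4d^2$ polynomial inequalities. By (F5), the vector lies in a union of at most $(CN^4T^3d^4L_0)^{W+2}$ closed grid boxes. The union is closed, so it also contains the limiting vectors.

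Two pairs whose limiting vectors lie in the same box are at distance at most $1/(12N)$. Multiplying by the number of regions, and using $d,L_0\le W$ and $T\le N$, gives $\log\mathcal N(1/(12N))\le CWL_0\log(NW)$. The number $\lambda$ enters only through the coefficients of the polynomials.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
We first take $\eta\le1/10$. For $h=(g,z,\beta)$ put $J(h)=\|u_h\|^2+2N\wh\cP_\lambda(h)$. With $r=g-f^*$,
\begin{equation}\label{eq:J}
J(h)=\|r\|^2+2r^\top Z\beta+n\beta^\top(\wh D+\kappa\wh L)\beta .
\end{equation}
The training criterion multiplied by $2N$ is $\|\varepsilon\|^2-2\varepsilon^\top u_h+J(h)$. Thus, for a fixed comparator $h$,
\begin{equation}\label{eq:basic}
J(\wh h)\le J(h)-2\varepsilon^\top u_h+2\varepsilon^\top u_{\wh h}.
\end{equation}

We keep the penalty of $\wh h$ and use it to offset the noise. Let $\wh r=\wh g-f^*$ and $S=S(\wh z)$. Maximizing over all centered coefficients, by \eqref{eq:J} and \eqref{eq:smoother}, gives
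\begin{align*}
2\varepsilon^\top u_{\wh h}-\eta J(\wh h)
&\le2\varepsilon^\top\wh r-\eta\|\wh r\|^2+\eta^{-1}(\varepsilon-\eta\wh r)^\top S(\varepsilon-\eta\wh r)\\
&=\eta^{-1}\varepsilon^\top S\varepsilon+2\varepsilon^\top(I-S)\wh r-\eta\,\wh r^\top(I-S)\wh r .
\end{align*}
By Lemma~\ref{lem:noise}, this is at most $\{2\sigma^2\hdf_\lambda(\wh z)+CB^2V_\delta\}/\eta$. At the comparator, (F2) and (F1) give
\begin{equation}\label{eq:comparator}
-2\varepsilon^\top u_h\le\eta\|u_h\|^2+CB^2V_\delta/\eta,\qquad
\|u_h\|^2\le(1+\eta)\,2N\cE(h)+CB^2V_\delta/\eta .
\end{equation}
Substitution into \eqref{eq:basic} yields
\[
(1-\eta)J(\wh h)\le(1+\eta)^2\,2N\{\cE(h)+\wh\cP_\lambda(h)\}+C\{\sigma^2\hdf_\lambda(\wh z)+B^2V_\delta\}/\eta .
\]
Since $\|u_{\wh h}\|^2\le J(\wh h)$, Lemma~\ref{lem:transfer} now gives
\begin{equation}\label{eq:combined}
\cE(\wh h)\le\frac{(1+\eta)^3}{(1-\eta)^3}\{\cE(h)+\wh\cP_\lambda(h)\}
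+\frac{C\{\sigma^2\hdf_\lambda(\wh z)+B^2(V_\delta+\chi)\}}{\eta N}.
\end{equation}
We used four events. Giving each failure probability $\delta/10$ changes only $C$, because $V\ge1$. So \eqref{eq:combined} holds with probability at least $1-2\delta/5$.

For (i), take $\chi=T\log(2d)$. Inequality \eqref{eq:combined} holds for every $\delta$, with a right-hand side that is affine in $\log(1/\delta)$. Integrate the tail and use $\E\wh\cP_\lambda(h)\le\cP_\lambda(h)$.

For (ii), take $\chi=0$. Proposition~\ref{prop:global} and the condition on $n$ give $\wh\cP_\lambda(h)\le(1+\eta)\cP_\lambda(h)$ with probability at least $1-\delta/10$. Lemma~\ref{lem:spectrum} gives \eqref{eq:dfpop} with probability at least $1-\delta/2$.

In both parts, choose $h$ with $\cE(h)+\cP_\lambda(h)\le\cA_\lambda+B^2/N$. The leading factor is at most $(1+\eta)^4/(1-\eta)^3\le1+20\eta$. Replacing $\eta$ by $\eta/20$ completes the proof.
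\end{proofof}

\begin{proofof}{Corollary~\ref{cor:groups}}
Fix $z$. If $t$ and $s$ are in the same group $G$, then both $\Sigma_t$ and $\Sigma_s$ dominate $\Sigma_t/\rho$, so $\Omega_{ts}\succeq\Sigma_t/\rho$. If the blocks of $\beta$ sum to zero within each group, then
\[
\beta^\top L\beta\ge\frac1{2\rho}\sum_G\sum_{t,s\in G}\|\beta_t-\beta_s\|_{\Sigma_t}^2\ge\frac T{2m\rho}\,\beta^\top D\beta .
\]
Every subspace of dimension greater than $md$ contains such a nonzero $\beta$. By \eqref{eq:minmax}, $\mu_j\ge T/(2m\rho)$ for $j>md$. Hence
\[
\df_{\bar\lambda}(z)\le md+\frac{Td}{1+\bar\lambda/(m\rho)}\le md+\frac{Td}{1+\lambda/(m\rho)}+m\rho bd .
\]
The condition $n\ge m\rho Kd$ gives $m\rho bd\le1152V_\delta$. Insert these bounds in \eqref{eq:dfpop} and \eqref{eq:main}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:sharp}}
\emph{Part (i).}
In task $t$, let $\xi$ be the sum of an orthonormal eigenbasis of $\Sigma_t$, with each vector multiplied by the square root of its eigenvalue and by an independent random sign. Then $\E\xi=0$, $\E\xi\xi^\top=\Sigma_t$, $\|\xi\|\le1$, and $\xi\xi^\top\preceq d\,\Sigma_t$. Set
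\[
X=(\mathbf 1\{t=1\},\xi),\qquad z^0(X)=\mathbf 1\{t=1\}e_1,\qquad z^1(X)=\xi,\qquad Y=a\mathbf 1\{t=1\}+\varepsilon,
\]
where the noise is an independent random sign and $a=\sqrt{\df_\lambda/(4n)}\le1$. Take $B_Y=2$ and $B_g=B_z=B_\beta=1$. All overlap matrices of $z^0$ vanish. The coefficients $\beta_1=-\beta_2=ae_1$, with all others zero, reproduce $f^*$. Thus $\cA_\lambda=0$.

We compare the two representations through the criterion multiplied by $2N$. With $z^0$ it is at least $\|y\|^2-n\bar y_1^2$, where $\bar y_1$ is the mean response in task~1. The variable $\sqrt n\,\bar y_1$ has mean $\sqrt{\df_\lambda}/2$ and variance one. By Chebyshev's inequality,
\[
\Pr\{n\bar y_1^2\ge3\,\df_\lambda/4\}\le\frac4{(\sqrt3-1)^2\df_\lambda}\le\frac8{\df_\lambda}.
\]

Now consider $z^1$. The law of large numbers on the range of $\Sigma_t$ gives $(1-o_P(1))\Sigma_t\preceq\wh\Sigma_t\preceq(1+o_P(1))\Sigma_t$. By monotonicity and homogeneity of the overlap, the same relation holds between $\wh M$ and $M=U^\top(D+\kappa L)U$. Hence $\wh M^\dagger\to M^\dagger$ in probability. Since $a\to0$ and $\E\xi=0$, the vector $\zeta=n^{-1/2}Z^\top y$ converges in law to a centered Gaussian with covariance $D$. The centered minimizer $n^{-1/2}U\wh M^\dagger U^\top\zeta$ therefore meets the norm constraint with probability tending to one. When it does, the minimum of the criterion is $\|y\|^2-y^\top S(z^1)y$.

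The variable $y^\top S(z^1)y=\zeta^\top U\wh M^\dagger U^\top\zeta$ converges in law to $\sum_{j\le\nu}G_j^2/(1+\kappa\mu_j)$, with independent standard normal $G_j$. The limit has mean $\df_\lambda$ and variance at most $2\,\df_\lambda$, so it exceeds $3\,\df_\lambda/4$ with probability at least $1-32/\df_\lambda$. It follows that $\liminf_n\Pr(\wh z=z^1)\ge1-40/\df_\lambda$. On this event,
\[
\cE(\wh h)\ge\frac1{2T}\E_1(\xi^\top\wh\beta_1-a)^2\ge\frac{a^2}{2T}=\frac{\df_\lambda}{8N}.
\]

\emph{Part (ii).}
Let $p=(\log d)/(8n)$. In every task, let $X$ equal each of $e_1,\ldots,e_d$ with probability $p$, and $0$ otherwise. Take $Y=0$, $\cG=\{0\}$, the single representation $z(x)=x$, and $B_Y=B_g=B_z=B_\beta=1$. Then $\Sigma_t=pI$ and $K=1/p$.

Split the tasks into pairs. For one pair, let $Q$ count the vectors $e_j$ that are absent from its $2n$ observations. We have $\E Q=d(1-p)^{2n}\ge de^{-4np}=\sqrt d$. Since $1-2p\le(1-p)^2$, we also have $\E Q^2\le\E Q+(\E Q)^2$. Thus $\Pr(Q>0)\ge(\E Q)^2/\E Q^2\ge1/2$.

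If a pair misses some $e_j$, give its two tasks the coefficients $e_j$ and $-e_j$. Otherwise give both zero. These coefficients are feasible, and all fitted values vanish. The empirical penalty also vanishes, as seen by taking $a=0$ in \eqref{eq:pool}. This is therefore a global minimizer, and its expected excess risk is at least $p/4$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:minimax}}
\emph{Part (i).}
For $A=\wt S(z)$ and $r=g-f^*$, the criterion that defines $(g^\circ,z^\circ)$ equals
\[
\|\varepsilon\|^2-\varepsilon^\top A\varepsilon-2\varepsilon^\top(I-A)r+r^\top(I-A)r .
\]
Fix $h=(g,z,\beta)$ with $\cE(h)+\cP_\lambda(h)\le\cA_\lambda+B^2/N$. Let $A^\circ$ and $r^\circ$ correspond to $(g^\circ,z^\circ)$. Optimality and Lemma~\ref{lem:noise} with $\eta=1/2$ give
\[
\tfrac12r^{\circ\top}(I-A^\circ)r^\circ\le\tfrac32r^\top(I-A)r+\varepsilon^\top A^\circ\varepsilon+CB^2V_\delta,
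\qquad
\varepsilon^\top A^\circ\varepsilon\le2\sigma^2\wh k_\lambda(z^\circ)+CB^2V_\delta,
\]
where we used $\tr\wt S\le\wh k_\lambda$. Moreover $I-\wt S\preceq2(I-S)$, and $r^\top\{I-S(z)\}r\le J(h)$ by \eqref{eq:J} and \eqref{eq:smoother}. Since $y^\circ-f^*=(I-A^\circ)r^\circ+A^\circ\varepsilon$ and $0\preceq A^\circ\preceq I$,
\[
\|y^\circ-f^*\|^2\le C\{J(h)+\sigma^2\wh k_\lambda(z^\circ)+B^2V_\delta\}.
\]
The definition of $\wt h$ gives $\|u_{\wt h}\|\le\|u_h\|+2\|y^\circ-f^*\|$, so $\|u_{\wt h}\|^2$ obeys a bound of the same form. By \eqref{eq:comparator} and Proposition~\ref{prop:global}, $J(h)\le C(N\cA_\lambda+B^2V_\delta)$. Apply Lemma~\ref{lem:transfer} with $\eta=1/2$ and $\chi=0$, and bound $\wh k_\lambda(z^\circ)$ by Lemma~\ref{lem:spectrum}. The failure probabilities are allocated as in the proof of Theorem~\ref{thm:main}.

\emph{Part (ii).}
We have $\lambda^*>0$, because $k_\lambda^*\ge1$ for small $\lambda$. For the upper bound take $\lambda=48\lambda^*$. Then $\bar\lambda=\lambda$, $\cA_\lambda\le48\lambda^*\tau^2$, $k^*_{2\lambda^*}\le2N\lambda^*\tau^2$, and $bd\le CV_\delta$. Apply part (i) with $\sigma=1$, and use $\cE(\wt h)\le B^2/2$ on the exceptional event.

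For the lower bound we use Assouad's method \citep[Chapter 2]{tsybakov2009} on the feasible part of a cube. Fix $0<\lambda<\lambda^*$ and choose $z$ with $k=k_\lambda(z)>N\lambda\tau^2$. For $\omega\in\{-1,1\}^k$, put
\[
\beta^\omega=a\sum_{j\le k}\omega_jv_j,\qquad a^2=\frac{T\lambda\tau^2}{16k}\le\frac1{16n}.
\]
Then $\cP_\lambda(0,z,\beta^\omega)\le a^2k/(2T)\le\lambda\tau^2$, so $\cP_1(0,z,\beta^\omega)\le\tau^2$.

The matrix $D^{1/2}(v_1,\ldots,v_k)$ has orthonormal columns. Each of its $d\times k$ task blocks thus has operator norm at most one and squared Frobenius norm at most $d$. Hence $\omega\mapsto\|\beta_t^\omega\|_{\Sigma_t}/a$ is convex and $1$-Lipschitz, with mean at most $\sqrt d$ under uniform signs. By (F2) with $x=\log4T$, at least three quarters of the vertices satisfy
\[
\max_t\|\beta_t^\omega\|_{\Sigma_t}^2\le a^2(2d+16\log4T)\le\frac{d+\log4T}n .
\]
Call these vertices feasible. For them $\|\beta_t^\omega\|\le\min\{B_\beta,1/(2B_z)\}$. Responses in $\{-1,1\}$ with conditional means $z^\top\beta_t^\omega\in[-\frac12,\frac12]$ therefore belong to the model.

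Two laws on $\{-1,1\}$ with means $p,q\in[-\frac12,\frac12]$ have Kullback--Leibler divergence at most $(p-q)^2/(1-q^2)\le\frac43(p-q)^2$. The joint laws of the data at adjacent feasible vertices thus have divergence at most $\frac43n(2a)^2\le\frac13$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $v_{j,t}$ be the $t$th block of $v_j$. The functions $(z^\top v_{j,t})_{t\le T}$, $j\le k$, are orthonormal in $\bigoplus_tL_2(\mathbb P_t^X)$. For any estimator, let $\wh\omega_j$ be the sign of its $j$th coefficient in this system. Bessel's inequality gives $2T\cE\ge a^2\#\{j:\wh\omega_j\ne\omega_j\}$.

In each direction $j$, at least $2^{k-2}$ edges of the cube have two feasible endpoints. On each such edge the two error probabilities sum to at least $1/2$. Summing over edges and directions shows that some feasible vertex has at least $k/8$ expected errors. Therefore $\mathfrak M(\tau)\ge a^2k/(16T)=\lambda\tau^2/256$. Let $\lambda\uparrow\lambda^*$.
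\end{proofof}

\end{document}
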